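# A Direct Proof that Differentiable-by-design Regularization Preserves Sensitivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuliani, Balta, and Lygeros regularize a nonlinear program along its degenerate directions to obtain a surrogate derivative of its solution. Their main theorem states that the surrogate is exact under the linear independence constraint qualification and the strong second-order sufficient conditions. We give a shorter proof that compares the two programs before differentiating them: they have the same local minimizers for every value of the parameter. We also prove that the derivatives exist, without invoking any sensitivity theorem, by one change of coordinates and one strong convexity estimate.

## I. Introduction

Tuning a Model Predictive Controller by gradient descent calls for the derivative of the minimizer of a nonlinear program (NLP) with respect to its parameters. At a degenerate minimizer this derivative may not exist, and [1] replaces it with that of a regularized program. Such a replacement should leave the sensitivities of a nondegenerate program untouched, which is the content of [1, Theorem 1].

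This note proves that theorem in full, with and without strict complementarity, and for all positive regularization weights. The argument has two parts:

1. we show that the original and the regularized program have the same solution map (Proposition 1), which settles the equality of their derivatives;
2. we show that these derivatives exist and compute them (Lemma 1), using only the inverse function theorem and elementary convexity.

*Related work:* The proof in [1] differentiates first and compares afterwards. It verifies a constraint qualification and a second-order condition for the regularized program, and applies the sensitivity theorems of Fiacco [2] and Jittorntrum [3] to both programs. It then matches the resulting quadratic programs and linear systems, after eliminating auxiliary variables [1, Propositions 1–3]. The observation that the regularizing projectors vanish is already made there, and is used to simplify these formulas. We apply it to the program itself, which removes the need for any sensitivity analysis of the regularized problem.

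The statement of Lemma 1 is classical: it is the primal part of the results in [2], [3]. The usual proofs, surveyed in [4], work with the primal-dual optimality system. Without strict complementarity, they rely on tools such as strong regularity [5] or nonsmooth implicit function theorems [6]. Our proof keeps the multipliers frozen and needs neither.

The closest precedent is Robinson's analysis of nondegenerate programs [7], [8], from which we take the idea of changing coordinates to make the feasible set a fixed cone. The persistence of strongly active constraints is also a known phenomenon [9]. Comparing two solutions by adding their variational inequalities goes back at least to [10]; see [11] for sensitivity analysis under strong monotonicity. Our contribution is the short route through these ideas.

*Notation:* Vertical stacking is written $\operatorname{col}(\cdot,\cdot)$, and an index set used as a subscript selects rows. Gradients of scalar functions are columns, while Jacobians have one row per component. The orthogonal projector onto a subspace $\mathcal S$ is $\Pi_{\mathcal S}$, and $\|x\|_\Pi^2=x^\top\Pi x$.

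## II. Problem statement

For $\vartheta\in\mathbb R^{n_\theta}$, let $X(\vartheta)$ be the set of local minimizers of

$$
P_1(\vartheta):\qquad \min_{x\in\mathbb R^{n_x}}\ f_\vartheta(x)\quad\text{s.t.}\quad g_\vartheta(x)\le0,\quad h_\vartheta(x)=0,
$$

where $f,g,h$ are $C^2$ in $(\vartheta,x)$. Fix a nominal parameter $\theta$, a point $\bar x\in X(\theta)$, and Karush–Kuhn–Tucker multipliers $\bar\mu=(\bar\lambda,\bar\nu)$ for it. In terms of the Lagrangian with frozen multipliers,

$$
\ell_\vartheta(x):=f_\vartheta(x)+\bar\lambda^\top g_\vartheta(x)+\bar\nu^\top h_\vartheta(x),
$$

this means that

$$
\nabla_x\ell_\theta(\bar x)=0,\qquad \bar\lambda\ge0,\qquad \bar\lambda_i\,g_{\theta,i}(\bar x)=0\ \text{ for all } i. \tag{1}
$$

Let $\mathcal I=\{i:g_{\theta,i}(\bar x)=0\}$, and split it into $\mathcal I_+$, where $\bar\lambda_i>0$, and $\mathcal I_0$, where $\bar\lambda_i=0$. We number the inequalities so that the active ones come first, and collect all active constraints in $a_\vartheta:=\operatorname{col}(g_{\vartheta,\mathcal I},h_\vartheta)$, which has $m$ components. The set $\mathcal J:=\{1,\dots,m\}\setminus\mathcal I_0$ then indexes the strongly active inequalities and the equalities. Finally, put

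$$
\Gamma:=\nabla_xa_\theta(\bar x),\quad \Delta:=\nabla_\theta a_\theta(\bar x),\quad H:=\nabla^2_{xx}\ell_\theta(\bar x),\quad G:=\nabla^2_{\theta x}\ell_\theta(\bar x)\in\mathbb R^{n_x\times n_\theta}.
$$

We want to compare the first-order response of $\bar x$ to changes in $\vartheta$ before and after regularization.

## III. Preliminaries on derivatives of NLPs

**Definition 1.** The point $\bar\phi=(\bar x,\bar\lambda,\bar\nu)$ satisfies

- the *linear independence constraint qualification* (LICQ) if the rows of $\Gamma$ are linearly independent;
- the *strong second-order sufficient conditions* (SSOSC) if $p^\top Hp>0$ for every nonzero $p$ in $\mathcal K_+:=\{p:\Gamma_{\mathcal J}\,p=0\}$;
- *strict complementarity slackness* (SCS) if $\mathcal I_0=\emptyset$.

**Lemma 1.** *Let $\bar\phi$ satisfy the LICQ and the SSOSC.*

*(i) For each $d\in\mathbb R^{n_\theta}$, the quadratic program*

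$$
\min_p\ \tfrac12p^\top Hp+p^\top Gd\quad\text{s.t.}\quad(\Gamma p+\Delta d)_{\mathcal J}=0,\quad(\Gamma p+\Delta d)_{\mathcal I_0}\le0 \tag{2}
$$

*has a unique solution $p(d)$. It satisfies $p(td)=tp(d)$ for $t\ge0$, and it is linear in $d$ under SCS.*

*(ii) There are open neighborhoods $N$ of $\theta$ and $O$ of $\bar x$ such that $X(\vartheta)\cap O$ is a single point $x(\vartheta)$ for each $\vartheta\in N$. Moreover, $x(\theta)=\bar x$ and*

$$
x(\theta+d)=\bar x+p(d)+o(\|d\|). \tag{3}
$$

*Proof.* See the Appendix. ∎

## IV. Regularization of the NLP

The construction of [1] measures degeneracy at $\bar\phi$ through the subspaces

$$
\begin{aligned}
\mathcal U&:=\{(u_{\rm in},u_{\rm eq}):\ u_{{\rm in},i}=0\ \text{ for } i\notin\mathcal I,\quad \nabla_xg_\theta(\bar x)^\top u_{\rm in}+\nabla_xh_\theta(\bar x)^\top u_{\rm eq}=0\},\\
\mathcal P&:=\operatorname{span}\{p\in\mathcal K_+:\ \Gamma_{\mathcal I_0}p\le0,\ \ p^\top Hp=0\},\\
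\mathcal P_+&:=\operatorname{span}\{p\in\mathcal K_+:\ p^\top Hp=0\}.
\end{aligned}
$$

The last span is redundant when $H$ is positive semidefinite on $\mathcal K_+$, which is the setting in which [1] uses $\mathcal P_+$. Given $\rho=(\rho_1,\rho_2)$ with $\rho_1,\rho_2>0$, and the anchor $\bar\xi=(\bar x,g_\theta(\bar x),\bar\mu)$, the regularized program (named as in [1]) is

$$
P_3(\vartheta,\bar\xi,\rho):\qquad
\begin{aligned}
\min_{x,z,\mu}\quad& f_\vartheta(x)+\tfrac{\rho_1}{2}\|x-\bar x\|_\Pi^2+\tfrac{\rho_2}{2}\|\mu\|^2\\
\text{s.t.}\quad&\operatorname{col}\big(g_\vartheta(x)-z,\ h_\vartheta(x)\big)+\rho_2\Pi_{\mathcal U}(\bar\mu-\mu)=0,\\
&z\le0.
\end{aligned}
$$

Here $\Pi$ is either $\Pi_{\mathcal P}$ or $\Pi_{\mathcal P_+}$, and our results cover both choices. As in [1], the anchor and the projectors stay fixed while $\vartheta$ varies.

**Proposition 1.** *Let $\bar\phi$ satisfy the LICQ and the SSOSC. For every $\vartheta$ and all $\rho_1,\rho_2>0$, the local minimizers of $P_3(\vartheta,\bar\xi,\rho)$ are exactly the points $(x,g_\vartheta(x),0)$ with $x\in X(\vartheta)$.*

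*Proof.* The LICQ gives $\mathcal U=\{0\}$ and the SSOSC gives $\mathcal P\subseteq\mathcal P_+=\{0\}$, so both projectors are zero. The constraints of $P_3$ therefore say that $x$ is feasible for $P_1(\vartheta)$ and $z=g_\vartheta(x)$, and they leave $\mu$ free. Since $z$ is a continuous function of $x$, eliminating it preserves local minimizers. The cost is now $f_\vartheta(x)+\frac{\rho_2}{2}\|\mu\|^2$, with $x$ and $\mu$ uncoupled. It is locally minimal exactly when $x\in X(\vartheta)$ and $\mu=0$. ∎

## V. Differentiating the regularized NLP

We can now prove [1, Theorem 1], including the existence of all the objects it refers to.

**Theorem 1.** *Let $\bar\phi$ satisfy the LICQ and the SSOSC, and let $\rho_1,\rho_2>0$. For $\vartheta$ near $\theta$, each of $P_1(\vartheta)$ and $P_3(\vartheta,\bar\xi,\rho)$ has exactly one local minimizer with $x$-component near $\bar x$. These components, denoted by $x(\vartheta)$ and $x^\rho(\vartheta)$, are directionally differentiable at $\theta$, and*

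$$
(x^\rho)'(\theta;d)=x'(\theta;d)=p(d)\qquad\text{for all } d\in\mathbb R^{n_\theta}.
$$

*If SCS also holds, both maps are differentiable at $\theta$ and $\nabla_\theta x^\rho(\theta)=\nabla_\theta x(\theta)$.*

*Proof.* By Lemma 1(ii) and Proposition 1, both maps are well defined on $N$, and $x^\rho(\vartheta)=x(\vartheta)$ there. Replacing $d$ by $td$ in (3) gives $x(\theta+td)=\bar x+tp(d)+o(t)$ as $t\downarrow0$, so the common directional derivative is $p(d)$. Under SCS the map $p$ is linear, and (3) states that it is the common derivative. ∎

**Remark 1** (Computational formulas). The formulas used in [1] to evaluate the surrogate return these same derivatives. With trivial subspaces, the quadratic program [1, (12)] is (2), and the linear system with matrix [1, (11)] is

$$
\begin{bmatrix}H&\Gamma^\top\\ \Gamma&0\end{bmatrix}Z=-\begin{bmatrix}G\\ \Delta\end{bmatrix}. \tag{4}
$$

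Under SCS, (2) has only equality constraints and is strictly convex on its feasible set. Hence $p=p(d)$ if and only if $\Gamma p=-\Delta d$ and $Hp+\Gamma^\top\psi=-Gd$ for some $\psi$, which is unique by the LICQ. Letting $d$ run through the unit vectors shows that (4) has a unique solution, whose first $n_x$ rows form $\nabla_\theta x(\theta)$.

## VI. Examples

The first example illustrates the change of coordinates used in the Appendix. The second shows that the SSOSC cannot be replaced by differentiability of the original solution map.

**Example 1** (No strict complementarity). Minimize $-x_2-\vartheta x_1$ subject to $x_1\le0$ and $x_2+x_1^2\le0$. At $\theta=0$, the point $\bar x=0$ with $\bar\lambda=(0,1)$ satisfies the LICQ and the SSOSC, but not SCS. In the coordinates $y=(x_1,x_2+x_1^2)$, the problem is to minimize $y_1^2-\vartheta y_1-y_2$ over $y\le0$. The cost decreases in $y_2$, which forces $y_2=0$, and what remains is strongly convex. Thus $y_1=\min\{\vartheta/2,0\}$, and both directional derivatives equal $(\min\{d/2,0\},0)$. △

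**Example 2** (Failure of the SSOSC). Minimize $(x-\vartheta)^4$ over $\mathbb R$, with $\theta=0$. The solution $x(\vartheta)=\vartheta$ has derivative $1$. Here $\Pi=1$, so the regularized minimizer solves $\rho_1x=4(\vartheta-x)^3$ and lies between $0$ and $\vartheta$. Hence $|x^\rho(\vartheta)|\le4|\vartheta|^3/\rho_1$, and the surrogate derivative is $0$. △

## VII. Conclusion

Under the LICQ and the SSOSC, the regularization of [1] preserves derivatives because it preserves the whole solution map. The derivatives exist because, in suitable coordinates, that map minimizes a strongly convex function over a fixed cone. The results of [1] on degenerate programs play no role in this argument and are not reproved here.

## Appendix: Proof of Lemma 1

*Step 1: the active constraints as coordinates.* By the LICQ, we can choose $E$ such that $\operatorname{col}(\Gamma,E)$ is square and invertible. Set

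$$
T_\vartheta(x):=\operatorname{col}\big(a_\vartheta(x),\,E(x-\bar x)\big).
$$

By the inverse function theorem, $(\vartheta,x)\mapsto(\vartheta,T_\vartheta(x))$ is a $C^2$ diffeomorphism from an open neighborhood $W$ of $(\theta,\bar x)$ onto one of $(\theta,0)$. Take $W$ so small that $g_{\vartheta,i}(x)<0$ on $W$ for $i\notin\mathcal I$. Write the inverse as $x=s_\vartheta(y)$, and let $S:=\nabla_ys_\theta(0)$, which is invertible, and $R:=\nabla_\theta s_\theta(0)$. Differentiating $a_{\vartheta,i}(s_\vartheta(y))=y_i$ gives

$$
\big(\Gamma(Sv+Rd)+\Delta d\big)_i=v_i\qquad\text{for all } v,\ d,\text{ and } i\le m. \tag{5}
$$

Let $F_\vartheta(y):=\ell_\vartheta(s_\vartheta(y))$. In the new coordinates, $P_1(\vartheta)$ locally reads

$$
\min_{y\in Y}\ F_\vartheta(y)-\sum_{i\in\mathcal I_+}\bar\lambda_iy_i,\qquad Y:=\{y:\ y_{\mathcal I}\le0,\ \ y_{\mathcal J\setminus\mathcal I_+}=0\}. \tag{6}
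$$

Since $\nabla_x\ell_\theta(\bar x)=0$ by (1), the second derivatives of $s$ drop out of the chain rule, and

$$
\nabla_yF_\theta(0)=0,\qquad \nabla_{yy}^2F_\theta(0)=S^\top HS=:Q,\qquad \nabla^2_{\theta y}F_\theta(0)=S^\top(HR+G)=:M. \tag{7}
$$

*Step 2: reduction to a strongly convex problem.* Let $V:=\{v:v_{\mathcal J}=0\}$ and $Y_0:=Y\cap V$. By (5) with $d=0$ we have $SV=\mathcal K_+$, so the SSOSC says that $Q$ is positive definite on $V$. By (7) and continuity, there are $\kappa>0$, an open neighborhood $N$ of $\theta$, and a closed ball $B$ centered at $0$ such that $F$ is defined on $N\times B$ and satisfies there

$$
\partial_{y_i}F_\vartheta(y)<\bar\lambda_i\quad(i\in\mathcal I_+),\qquad\quad v^\top\nabla^2_{yy}F_\vartheta(y)\,v\ge\kappa\|v\|^2\quad(v\in V). \tag{8}
$$

For $\vartheta\in N$, the cost in (6) attains its minimum on the compact set $Y\cap B$. Every local minimizer on this set lies in $Y_0$. Indeed, if $y_i<0$ for some $i\in\mathcal I_+$, a small increase of $y_i$ stays in $Y\cap B$ and lowers the cost by (8).

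On the convex set $Y_0\cap B$, the cost equals $F_\vartheta$ and is strongly convex by (8). It therefore has exactly one local minimizer $y(\vartheta)$ on $Y\cap B$, namely the minimizer of $F_\vartheta$ on $Y_0\cap B$.

*Step 3: comparison with the quadratic program.* By (5) and (7), the substitution $p=Sv+Rd$ turns (2), up to an additive constant, into

$$
\min_{v\in Y_0}\ \tfrac12v^\top Qv+v^\top Md. \tag{9}
$$

This cost is strongly convex on the closed convex cone $Y_0$, so it has a unique minimizer $v(d)$. Scaling gives $v(td)=tv(d)$ for $t\ge0$. Under SCS we have $Y_0=V$, so $v(d)$ is the unique $v\in V$ with $Qv+Md\perp V$, and is linear in $d$. Since $p(d)=Sv(d)+Rd$, this proves (i).

Comparing the cost (9) at $v(d)$ and at $0$ gives $\|v(d)\|\le2\|Md\|/\kappa$. For small $d$, both $v:=v(d)$ and $y:=y(\theta+d)$ thus lie in $Y_0\cap B$. Each is feasible for the problem that the other solves, so first-order optimality gives

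$$
\nabla_yF_{\theta+d}(y)^\top(y-v)\le0\le(Qv+Md)^\top(y-v).
$$

Integrating the second bound in (8) along the segment from $v$ to $y$, and then using these inequalities, we obtain

$$
\begin{aligned}
\kappa\|y-v\|^2&\le\big(\nabla_yF_{\theta+d}(y)-\nabla_yF_{\theta+d}(v)\big)^\top(y-v)\\
&\le\big(Qv+Md-\nabla_yF_{\theta+d}(v)\big)^\top(y-v).
\end{aligned}
$$

By (7), $Qv+Md$ is the linearization of the $C^1$ map $(d,v)\mapsto\nabla_yF_{\theta+d}(v)$ at the origin. The first factor in the last line is therefore $o(\|d\|+\|v\|)=o(\|d\|)$, and it is zero for $d=0$. The Cauchy–Schwarz inequality yields

$$
y(\theta)=0,\qquad y(\theta+d)=v(d)+o(\|d\|). \tag{10}
$$

*Step 4: return to the original coordinates.* Set $x(\vartheta):=s_\vartheta(y(\vartheta))$. By (10), $x(\theta)=\bar x$ and $x(\theta+d)=\bar x+Sv(d)+Rd+o(\|d\|)$, which is (3).

Choose an open neighborhood $O$ of $\bar x$ and shrink $N$ so that $N\times O\subseteq W$ and $T_\vartheta(O)\subseteq\operatorname{int}B$ for $\vartheta\in N$. By (3), we may shrink $N$ again so that $x(\vartheta)\in O$. For $\vartheta\in N$, a point $x\in O$ belongs to $X(\vartheta)$ if and only if $T_\vartheta(x)$ is a local minimizer of (6) on $Y\cap B$. By Step 2, this happens exactly when $x=x(\vartheta)$, which proves (ii). ∎
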